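\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\title{\bf The Average Treatment Effect with Invalid Instrumental Variables and No Homogeneity Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the average effect of a binary exposure on a bounded outcome when at least $\gamma$ of $K$ candidate instruments are valid and their identities are unknown. Effect heterogeneity, confounding and the direct effects of the invalid instruments are unrestricted. If the probability of exposure is monotone in each instrument, we show that not knowing which instruments are valid widens the worst-case nonparametric bounds by a factor of at most three, for every $K$ and $\gamma$. For independent instruments and a probit exposure model, we determine the logarithm of the minimax error up to constants, outside an arbitrarily narrow critical window. In particular, suppose that $K\to\infty$, the instruments are equally strong, and a fixed fraction $\varepsilon<1$ of them may be invalid. Then uniformly consistent estimation from $n$ observations is possible if and only if $K/n\to0$ or $\varepsilon$ is less than the proportion of liability variance that the instruments explain. Below this threshold one weighted sample mean suffices. At or above it, no procedure that uses polynomially many moments, each to inverse polynomial accuracy, is uniformly consistent.
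\end{abstract}

\section{Introduction}

Mendelian randomization treats genetic variants as instrumental variables (IVs) for an exposure whose association with an outcome may be confounded. A variant can play this role if (a) it predicts the exposure, (b) it shares no unmeasured cause with the outcome, and (c) it affects the outcome only through the exposure. Modern studies have many variants that satisfy (a), and seldom know which of them satisfy (b) and (c).

Methods that allow some instruments to be invalid are reviewed by \citet{kang2024}. Most assume a constant causal effect, and many also require the valid instruments to form a majority or a plurality \citep{kang2016,guo2018}. Nonlinear outcome models have been studied under similar voting rules \citep{hartford2020,li2020}, and \citet{penn2024} give bounds under budget constraints on the violations.

Our starting point is the work of \citet{sun2023}. They assume that at least $\gamma$ of $K$ candidates are valid, let the others act on the outcome through an arbitrary function, and identify the effect in the resulting union of causal models. Their g-estimator uses interactions of order at least $K-\gamma+1$ and needs no majority. \citet{zhang2025} develop this approach for many weak interactions with linear direct effects, and \citet{bruneel2024} combine two instruments that are invalid in complementary ways. The g-estimator rests on a homogeneous additive effect. For that case it is a considerable advance, but homogeneity is hard to defend when the outcome is binary or when genotype modifies the effect. Recent alternatives replace it by other structural conditions, such as a multiplicative exposure model \citep{liu2026} or a projected-instrument condition \citep{chen2026}. For the model with no such condition, \citet[Section 6.3]{sun2023} suggest partial identification, and leave open how informative it can be.

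In this paper we determine what the union model implies when homogeneity is dropped. Theorem~\ref{thm:bounds} shows that its identified set is at most three times as wide as the worst-case bounds for a known valid set. When many instruments each have a small effect on the exposure, those bounds shrink to a point. The population average effect can then be estimated consistently even if 99\% of the instruments are invalid. Theorem~\ref{thm:main}, the main result, gives the statistical cost of not knowing the valid set. On the scale of the logarithm of the minimax error, this cost is nil on one side of an explicit threshold. On the other side it amounts to dividing the sample size by $K$. Theorem~\ref{thm:sq} shows that the same threshold decides whether estimation from a manageable number of moments is possible, even when $K$ is far smaller than $n$. We are not aware of an earlier consistency theorem for the average treatment effect with unrestricted heterogeneity and an unknown minority of valid instruments, or of lower bounds for this problem. All proofs are in the Supplementary Material.

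\section{Preliminaries}

\subsection{Data and notation}

We observe $n\geq2$ independent copies of $O=(Y,A,\bZ)$, with outcome $Y\in[0,1]$, exposure $A\in\{0,1\}$ and candidate instruments $\bZ=(Z_1,\ldots,Z_K)\in\{0,1\}^K$. Write $p(\bz)=\Pr(A=1\mid\bZ=\bz)$ and $\mu_k=E(Z_k)$, and let $\bar Z_k=(Z_k-\mu_k)/\{\mu_k(1-\mu_k)\}^{1/2}$. For $\alpha\subseteq\{1,\ldots,K\}$, the subvectors indexed by $\alpha$ and by its complement are $\bZ_\alpha$ and $\bZ_{-\alpha}$. Throughout, $1\leq\gamma<K$, and $\alpha,\alpha'$ range over sets of size $\gamma$. The sample mean is denoted by $\widehat E_n$, and $\log_+x=\max(\log x,0)$.

\subsection{Causal model}

Let $Y(a,\bz)\in[0,1]$ be the potential outcome under exposure $a$ and instruments $\bz$. Put $Y(a)=Y(a,\bZ)$, so that $Y=Y(A)$. The target is the average treatment effect
\[
\beta=E\{Y(1)-Y(0)\}=E\{m_1(\bZ)-m_0(\bZ)\},\qquad m_a(\bz)=E\{Y(a)\mid\bZ=\bz\}.
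\]
If effects are constant, this is the parameter of \citet{sun2023}.

\begin{definition}
The instruments $\bZ_\alpha$ are valid, and the causal model $\cC(\alpha)$ holds, if $m_0(\bz)$ and $m_1(\bz)$ do not depend on $\bz_\alpha$. At least $\gamma$ instruments are valid if the union model $\cup_{|\alpha|=\gamma}\,\cC(\alpha)$ holds.
\end{definition}

Model $\cC(\alpha)$ holds if $Y(a,\bz)$ does not depend on $\bz_\alpha$ and is independent of $\bZ_\alpha$ given $\bZ_{-\alpha}$. The invalid instruments may affect the outcome, modify the effect of the exposure, and interact with unmeasured confounders in any way.

\subsection{Prior work on identification without homogeneity}
\label{sec:prior}

Let $T^a_\alpha\bz$ be the vector $\bz$ with all coordinates in $\alpha$ set to $a$. If $\cC(\alpha)$ is known to hold, the bounds of \citet{manski1990} for $\beta$ have width at most
\begin{equation}
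\label{eq:W}
W_\alpha=E\{1-p(T^1_\alpha\bZ)\}+E\{p(T^0_\alpha\bZ)\}.
\end{equation}
For nondecreasing $p$ this width is attained, for example when $Y\equiv1/2$. It is also the exact width when selection follows a threshold-crossing model \citep{heckman2001}. Point identification in the limit $W_\alpha\to0$ is known as identification at infinity \citep{heckman1990}. The corresponding estimators generally converge more slowly than $n^{-1/2}$ \citep{andrews1998,khan2010}.

When $\alpha$ is unknown, \citet[Section 6.3]{sun2023} propose to use their interactions as the instrument in existing bounds. This needs care, because an interaction that is uncorrelated with $Y(a)$ need not make $Y(a)$ mean independent of it. Let $Z_1,Z_2$ be independent with common mean $\mu\in(0,1)$, $\mu\neq1/2$, and let $A=Z_1Z_2$ and $Y(a)=aZ_2$. Then $Z_1$ is valid and $\beta=\mu$. The interaction $(Z_1-\mu)(Z_2-\mu)$ equals $(1-\mu)^2$ exactly when $A=Y=1$, and otherwise $A=Y=0$. The bounds that use it as an instrument therefore reduce to the single incorrect value $1$. Their results under homogeneity need only zero correlation and are unaffected. We will use interactions in a different way, to construct signed weights.

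\section{Multiply robust bounds and estimation with invalid instruments}

\subsection{Partial identification}

\begin{assumption}
\label{as:mono}
Every $\bz\in\{0,1\}^K$ has positive probability, and the instruments are coded so that $p(\bz)$ is nondecreasing in each coordinate.
\end{assumption}

This is a condition on the observed data. It permits defiers and dependent instruments. The identified set consists of the values of $\beta$ over all laws in the union model that yield the given distribution of $O$.

\begin{theorem}
\label{thm:bounds}
Under Assumption~\ref{as:mono}, the identified set for $\beta$ in the union model has diameter at most $3\max_\alpha W_\alpha$. The constant $3$ cannot be reduced.
\end{theorem}

The theorem holds even for $\gamma=1$. It follows from the identity
\begin{equation}
\label{eq:rect}
m_a(\bz)=m_a(T^a_\alpha\bz)+m_a(T^a_{\alpha'}\bz)-m_a(T^a_\alpha T^a_{\alpha'}\bz),
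\end{equation}
which is true if either $\cC(\alpha)$ or $\cC(\alpha')$ holds. At each of the three points on the right, at least $\gamma$ instruments favour exposure level $a$.

\begin{example}
Take two independent candidates and $\gamma=1$. Averaging \eqref{eq:rect} gives
\[
E\{Y(1)\}=E\{d(\bZ)Y(1)\},\qquad d(\bZ)=1-\frac{(Z_1-\mu_1)(Z_2-\mu_2)}{\mu_1\mu_2}.
\]
The second term of $d$ is a multiple of the interaction in Example 1 of \citet{sun2023}. Subtracting it leaves the mean unchanged, whichever instrument is valid. It also gives weight zero to the cell $\bZ=(0,0)$, where $Y(1)$ is least often observed.
\end{example}

\subsection{Estimation}

\begin{assumption}
\label{as:ind}
The instruments are independent, with known means $\mu_k\in[b,1-b]$ for a constant $b\in(0,1/2]$.
\end{assumption}

When $\gamma$ is large, hardly anyone has $\bZ_\alpha=(a,\ldots,a)$. We therefore set each coordinate in $\alpha$ to $a$ only with probability $q\in[0,1]$, independently. Let $W_\alpha(q)$ be \eqref{eq:W} for these random maps, so that $W_\alpha(1)=W_\alpha$. With $H_k^a=I(Z_k=a)/\Pr(Z_k=a)-1$, define
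\[
L^a_\alpha=\prod_{k\in\alpha}(1+qH^a_k),\qquad L^a_{\alpha\alpha'}=\prod_{k=1}^K(1+q_kH^a_k),\qquad d^a_{\alpha\alpha'}=L^a_\alpha+L^a_{\alpha'}-L^a_{\alpha\alpha'},
\]
where $q_k=1-(1-q)^{I(k\in\alpha)+I(k\in\alpha')}$. Put
\[
X_{\alpha\alpha'}=\{d^1_{\alpha\alpha'}A-d^0_{\alpha\alpha'}(1-A)\}(Y-1/2).
\]

\medskip
\noindent{\it Step 1.} Form $B\leq n$ disjoint blocks of $\lfloor n/B\rfloor$ observations. For each pair $(\alpha,\alpha')$, let $\widehat\beta_{\alpha\alpha'}$ be a median of the $B$ block means of $X_{\alpha\alpha'}$.

\medskip
\noindent{\it Step 2.} Let $\widehat\beta_{\rm pair}=\max_\alpha\min_{\alpha'}\widehat\beta_{\alpha\alpha'}$, truncated to $[-1,1]$.

\medskip
Step 1 is the median-of-means estimator \citep{lugosi2019}. Step 2 is the aggregation device used by \citet{juditsky2020} for unions of convex sets.

\begin{theorem}
\label{thm:pair}
Under Assumptions~\ref{as:mono} and \ref{as:ind}, for every law in the union model,
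\[
|\widehat\beta_{\rm pair}-\beta|\leq\tfrac32\max_\alpha W_\alpha(q)+6\exp(2q^2\gamma/b)\,(B/n)^{1/2}
\]
with probability at least $1-2\binom K\gamma e^{-B/8}$.
\end{theorem}

Given a bound on $W_\alpha(q)$, which involves only the law of $(A,\bZ)$, this yields a finite-sample confidence interval that is valid over the whole union model.

\section{The minimax error with many instruments}

\subsection{Framework}

We now adopt the liability threshold model of quantitative genetics \citep{falconer1965}. \citet{sun2023} use an exposure model of this form in their simulations with binary $A$.

\begin{assumption}
\label{as:probit}
We have $p(\bZ)=\Phi\{(G-v_0)/\sigma\}$, where $G=\sum_k\xi_k\bar Z_k$, $h^2=\sum_k\xi_k^2$ and $\sigma^2=1-h^2$. The parameters are known and satisfy $b\leq K^{1/2}\xi_k\leq1/b$, $\sigma\geq b$ and $|v_0|\leq1/b$.
\end{assumption}

Here $h^2$ is the proportion of liability variance explained by the instruments. Assumption~\ref{as:probit} specifies only $\Pr(A=1\mid\bZ)$, and leaves the dependence of exposure on the potential outcomes unrestricted. Fix the law of $(A,\bZ)$ and let
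\[
\cE=\inf_{\widehat\beta}\ \sup E|\widehat\beta-\beta|,
\]
where the supremum is over the union model. Let $\cE_\alpha$ be the same quantity for the single model $\cC(\alpha)$. It is the minimax error of an oracle who is told that $\bZ_\alpha$ is valid.

Two quantities determine these errors. The first is
\[
\Lambda(x)=\frac\gamma K\min(\gamma,\log_+x).
\]
For the second, choose $\lambda>0$ so that the numbers $\pi_k=\min(1,\lambda\xi_k)$ sum to $K-\gamma$, and set
\begin{equation}
\label{eq:tau}
\tau^2=\sum_{k=1}^K\xi_k^2/\pi_k.
\end{equation}
This $\tau$ is the $(K-\gamma)$-support norm of $\xi$ in the sense of \citet{argyriou2012}. If all $\pi_k<1$, then $\tau^2=(\sum_k\xi_k)^2/(K-\gamma)$. If the $\xi_k$ are equal, then $\tau^2$ is $h^2$ divided by the largest permitted fraction of invalid instruments.

\subsection{The cost of not knowing the valid instruments}

Write $x\approx e^{-\Lambda}$ if $ce^{-C\Lambda}\leq x\leq Ce^{-c\Lambda}$ for positive constants $c$ and $C$. These depend only on $b$ and, where it appears, on $\zeta$.

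\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:ind} and \ref{as:probit}, the following hold for all $n$, $K$ and $\gamma$.
\begin{enumerate}
\item[(i)] For every $\alpha$, $\cE_\alpha\approx e^{-\Lambda(n)}$.
\item[(ii)] If $\tau\geq1+\zeta$ for some $\zeta>0$, then $\cE\approx e^{-\Lambda(n)}$. The upper bound is attained by a weighted sample mean of $Y$ whose weight is a fixed function of $(A,\bZ)$.
\item[(iii)] If $\tau\leq1$, then $\cE\approx e^{-\Lambda(n/K)}$. The upper bound is attained by $\widehat\beta_{\rm pair}$ and holds for every $\tau$.
\end{enumerate}
The lower bounds remain true if the outcome is binary, all instruments are randomized, and $A=I(V\leq G)$ for a normal variable $V$ independent of $\bZ$.
\end{theorem}

\begin{corollary}
\label{cor}
Under the same assumptions, suppose that the $\xi_k$ are equal and $K-\gamma=\lceil\varepsilon K\rceil$, with $h^2$ and $\varepsilon$ fixed in $(0,1)$. As $n,K\to\infty$, a uniformly consistent estimator of $\beta$ exists if and only if
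\[
\varepsilon<h^2\qquad\text{or}\qquad K/n\to0.
\]
\end{corollary}

The value $\varepsilon=1/2$ plays no role. The valid fraction may even tend to zero. If $K\leq n^{1-\delta}$ for some $\delta>0$, parts (i) and (iii) show that consistency is possible exactly when $\gamma/K^{1/2}\to\infty$ and $(\gamma/K)\log n\to\infty$. The oracle needs the same two conditions.

The threshold $\tau=1$ arises as follows. Let instrument $k$ be invalid with probability $\pi_k$, and let $U$ be the sum of $\xi_k\bar Z_k/\pi_k$ over the invalid instruments. Then $U$ behaves like $G$ plus independent noise of variance $\tau^2-h^2$. The liability is $G$ plus noise of variance $1-h^2$. When $\tau\leq1$, the invalid instruments can therefore track $G$ at least as closely as the liability does, and their direct effects can conceal a change in $\beta$. Detecting this requires learning something about which instruments are invalid, and that takes of order $K$ observations.

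When $\tau>1$, we use the generating function of the demeaned interactions,
\begin{equation}
\label{eq:Lz}
L_z=\prod_{k=1}^K(1+zw_k\bar Z_k),\qquad w_k=\frac{\xi_k}{\pi_k\tau^2}.
\end{equation}
The polynomial $F(z)=E\{L_zY(1)\}$ has $F(0)=E\{Y(1)\}$. Whichever instruments are invalid, $|F(x+iy)|$ is at most about $\exp\{y^2/(2\tau^2)\}$. For real $x>0$, the observable moment $E(L_xAY)$ differs from $F(x)$ by at most about $\exp(-x^2/2)$. If $\tau>1$, no nonzero entire function with such slow growth can decay this quickly. This is a form of the uncertainty principle of \citet{hardy1933}. We prove a quantitative version and obtain the weights from it by duality, as in optimal recovery \citep{donoho1994}.

\begin{remark}
A correct recoding of the candidates into one instrument could not give these results. Suppose that $S$ is a possibly randomized function of $\bZ$ such that $E\{Y(a)\mid S\}$ is constant for every law in the union model. Then $S$ is independent of each $\bZ_{-\alpha}$. If $K-\gamma\geq2$, it follows that $E(G^2\mid S)=h^2$. By Chebyshev's inequality, $\Pr(A=1\mid S)$ is then bounded away from $0$ and $1$. The worst-case width of the bounds based on $S$ thus stays bounded away from zero, however large $K$ is.
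\end{remark}

\subsection{Estimation from moments}

The estimator $\widehat\beta_{\rm pair}$ searches over exponentially many subsets. Part of the appeal of g-estimation is that it avoids such a search, so it is natural to ask when this can be done here. We use the statistical query model of \citet{kearns1998}. A \emph{moment procedure with tolerance $\epsilon$} chooses functions $\phi$ with $|\phi|\leq1$, adaptively and possibly at random. For each it receives an arbitrary number within $\epsilon$ of $E\{\phi(O)\}$. It then reports an estimate. Its error is the largest expected absolute error over the union model and all permitted answers. Sample means correspond to a tolerance of about $n^{-1/2}$.

\begin{theorem}
\label{thm:sq}
Suppose that Assumptions~\ref{as:ind} and \ref{as:probit} hold.
\begin{enumerate}
\item[(i)] If $\tau\geq1+\zeta$, a procedure that uses one moment with tolerance $1/K$ has error at most $CK^{-c}$.
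\item[(ii)] If $\tau\leq1$, then for every integer $m\geq1$ there are $c>0$ and $K_0$, depending only on $b$ and $m$, with the following property. For $K\geq K_0$, every procedure that uses at most $\exp(cK^{1/2})$ moments with tolerance $K^{-m}$ has error at least $c$.
\end{enumerate}
\end{theorem}

In the setting of Corollary~\ref{cor}, with $n$ at most polynomial in $K$, there are therefore three regimes. If $\varepsilon<h^2$, a weighted mean is consistent. If $\varepsilon\geq h^2$ and $K/n\to0$, consistent estimators exist, but no procedure with polynomially many moments and tolerance $n^{-1/2}$ is one of them. Otherwise no estimator is uniformly consistent.

\section{Extensions}

\subsection{Continuous candidate instruments}

With unbounded instruments, the argument for Theorem~\ref{thm:bounds} gives exact identification for fixed $K$.

\begin{proposition}
\label{prop}
Let $\bZ$ have a positive density on $\mathbb R^K$, and let $e_k$ be the $k$th unit vector. Suppose that $p$ is nondecreasing in each coordinate, and that $p(\bz+te_k)\to1$ and $p(\bz-te_k)\to0$ as $t\to\infty$, for all $\bz$ and $k$. If at least one instrument is valid, then $m_0$, $m_1$ and $\beta$ are identified.
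\end{proposition}

After a choice of signs, this covers all probit and logistic exposure models with nonzero coefficients. The instruments may be dependent.

\subsection{Other link functions}

Replace $\Phi$ in Assumption~\ref{as:probit} by any fixed distribution function. By Chebyshev's inequality, $\max_\alpha W_\alpha(q)\to0$ whenever $q\gamma/K^{1/2}\to\infty$. With the choices of $q$ and $B$ made in the proof of Theorem~\ref{thm:main}, Theorem~\ref{thm:pair} shows that $\widehat\beta_{\rm pair}$ is uniformly consistent whenever $\Lambda(n/K)\to\infty$. This estimator uses the allele frequencies and the signs of the coefficients, but not their sizes or the link. Part (ii) of Theorem~\ref{thm:main}, in contrast, relies on the normal tails of the liability.

\section{Discussion}

The union model of \citet{sun2023} is informative about the population average effect without homogeneity and without a majority of valid instruments. Our results have several limitations. Theorem~\ref{thm:main} does not give exact exponents, and its constants deteriorate as $\tau$ decreases to $1$. Like all identification at infinity, the estimators rely on individuals with extreme probabilities of exposure. The rates are slow, and the exponent we obtain in part (ii) is very small, so the theorem should be read as locating the limits of estimation. The estimation results treat the law of the instruments as known and exclude linkage disequilibrium, and part (ii) requires external information on $\xi$. Finally, Theorem~\ref{thm:sq} concerns moment procedures, and does not rule out every polynomial-time algorithm.

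\begin{thebibliography}{}
\small

\bibitem[Andrews and Schafgans, 1998]{andrews1998}
Andrews, D. W. K. and Schafgans, M. M. A. (1998). Semiparametric estimation of the intercept of a sample selection model. {\em Review of Economic Studies}, 65:497--517.

\bibitem[Argyriou et~al., 2012]{argyriou2012}
Argyriou, A., Foygel, R., and Srebro, N. (2012). Sparse prediction with the $k$-support norm. {\em Advances in Neural Information Processing Systems}, 25.

\bibitem[Bruneel-Zupanc and Beyhum, 2024]{bruneel2024}
Bruneel-Zupanc, C. and Beyhum, J. (2024). Identification with possibly invalid IVs. arXiv:2401.03990.

\bibitem[Chen and Cui, 2026]{chen2026}
Chen, S. and Cui, Y. (2026). Estimating average treatment effects with projected instrumental variables. arXiv:2611.00705.

\bibitem[Diakonikolas et~al., 2017]{dks2017}
Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. {\em IEEE Symposium on Foundations of Computer Science}, 73--84.

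\bibitem[Donoho, 1994]{donoho1994}
Donoho, D. L. (1994). Statistical estimation and optimal recovery. {\em Annals of Statistics}, 22:238--270.

\bibitem[Falconer, 1965]{falconer1965}
Falconer, D. S. (1965). The inheritance of liability to certain diseases, estimated from the incidence among relatives. {\em Annals of Human Genetics}, 29:51--76.

\bibitem[Feldman et~al., 2017]{feldman2017}
Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. {\em Journal of the ACM}, 64(2):8.

\bibitem[Guo et~al., 2018]{guo2018}
Guo, Z., Kang, H., Cai, T. T., and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. {\em Journal of the Royal Statistical Society B}, 80:793--815.

\bibitem[Hardy, 1933]{hardy1933}
Hardy, G. H. (1933). A theorem concerning Fourier transforms. {\em Journal of the London Mathematical Society}, 8:227--231.

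\bibitem[Hartford et~al., 2020]{hartford2020}
Hartford, J., Veitch, V., Sridhar, D., and Leyton-Brown, K. (2020). Valid causal inference with (some) invalid instruments. arXiv:2006.11386.

\bibitem[Heckman, 1990]{heckman1990}
Heckman, J. J. (1990). Varieties of selection bias. {\em American Economic Review}, 80:313--318.

\bibitem[Heckman and Vytlacil, 2001]{heckman2001}
Heckman, J. J. and Vytlacil, E. J. (2001). Instrumental variables, selection models, and tight bounds on the average treatment effect. In {\em Econometric Evaluation of Labour Market Policies}, 1--15. Physica.

\bibitem[Ingster and Suslina, 2003]{ingster2003}
Ingster, Y. I. and Suslina, I. A. (2003). {\em Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.

\bibitem[Jogdeo and Samuels, 1968]{jogdeo1968}
Jogdeo, K. and Samuels, S. M. (1968). Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. {\em Annals of Mathematical Statistics}, 39:1191--1195.

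\bibitem[Juditsky and Nemirovski, 2020]{juditsky2020}
Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. {\em Information and Inference}, 9:423--453.

\bibitem[Kang et~al., 2024]{kang2024}
Kang, H., Guo, Z., Liu, Z., and Small, D. (2024). Identification and inference with invalid instruments. arXiv:2407.19558.

\bibitem[Kang et~al., 2016]{kang2016}
Kang, H., Zhang, A., Cai, T. T., and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. {\em Journal of the American Statistical Association}, 111:132--144.

\bibitem[Kearns, 1998]{kearns1998}
Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. {\em Journal of the ACM}, 45:983--1006.

\bibitem[Khan and Tamer, 2010]{khan2010}
Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. {\em Econometrica}, 78:2021--2042.

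\bibitem[Li and Guo, 2020]{li2020}
Li, S. and Guo, Z. (2020). Causal inference for nonlinear outcome models with possibly invalid instrumental variables. arXiv:2010.09922.

\bibitem[Liu et~al., 2026]{liu2026}
Liu, J., Park, C., Richardson, D., and Tchetgen Tchetgen, E. J. (2026). The multiplicative quasi-instrumental variable model. arXiv:2605.03911.

\bibitem[Lugosi and Mendelson, 2019]{lugosi2019}
Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. {\em Foundations of Computational Mathematics}, 19:1145--1190.

\bibitem[Manski, 1990]{manski1990}
Manski, C. F. (1990). Nonparametric bounds on treatment effects. {\em American Economic Review}, 80:319--323.

\bibitem[Penn et~al., 2024]{penn2024}
Penn, J., Gunderson, L. M., Bravo-Hermsdorff, G., Silva, R., and Watson, D. S. (2024). BudgetIV: optimal partial identification of causal effects with mostly invalid instruments. arXiv:2411.06913.

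\bibitem[Ransford, 1995]{ransford1995}
Ransford, T. (1995). {\em Potential Theory in the Complex Plane}. Cambridge University Press.

\bibitem[Sun et~al., 2023]{sun2023}
Sun, B., Liu, Z., and Tchetgen Tchetgen, E. J. (2023). Semiparametric efficient G-estimation with invalid instrumental variables. {\em Biometrika}, 110:953--971. Numbering refers to arXiv:2110.10615.

\bibitem[Zhang et~al., 2025]{zhang2025}
Zhang, D., Yao, M., Liu, Z., and Sun, B. (2025). Constructive instrumental variable identification and inference with many weak interaction moments. arXiv:2504.13565.

\end{thebibliography}

\newpage
\begin{center}
{\bf\Large Supplementary Material}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

The positive constants $c$ and $C$ may change from line to line. They depend only on $b$ and, where these appear, on $\zeta$, $m$ and the order $J$ introduced below.

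\section*{Proof of Theorem 1}

Under $\cC(\alpha)$ we have $m_a(T^a_\alpha\bz)=m_a(\bz)$ and $m_a(T^a_\alpha T^a_{\alpha'}\bz)=m_a(T^a_{\alpha'}\bz)$, which gives \eqref{eq:rect}. The two maps commute, so \eqref{eq:rect} also holds under $\cC(\alpha')$.

Take laws in $\cC(\alpha)$ and $\cC(\alpha')$ with the same observed distribution, and with regression functions $m_a$ and $m'_a$. For either law,
\[
0\leq E\{Y(a)\mid\bZ\}-E\{I(A=a)Y\mid\bZ\}\leq\Pr(A\neq a\mid\bZ).
\]
Hence $|m_a-m_a'|\leq\Pr(A\neq a\mid\bZ)$. Apply \eqref{eq:rect} to $m_a-m_a'$, bound its three terms, average over $\bZ$ and sum over $a$. The two values of $\beta$ differ by at most $W_\alpha+W_{\alpha'}+W_{\alpha\cup\alpha'}$. Monotonicity gives $W_{\alpha\cup\alpha'}\leq W_\alpha$.

For sharpness, let $K=2$ and $\gamma=1$, with independent instruments of mean $\mu$ and $Y(0)=0$. At $\bz=(0,0),(1,0),(0,1),(1,1)$, respectively, let
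\[
p(\bz)=0,\ \tfrac23,\ \tfrac23,\ \tfrac23,\qquad \Pr(A=1,Y=1\mid\bZ=\bz)=0,\ \tfrac23,\ 0,\ \tfrac13,
\]
with $Y$ binary. Both $m_1(\bz)=1-2z_2/3$ and $m_1'(\bz)=2z_1/3$ lie between $E(AY\mid\bZ=\bz)$ and $E(AY\mid\bZ=\bz)+1-p(\bz)$. Each is therefore obtained by some choice of the law of $Y(1)$ among the unexposed. They belong to $\cC(\{1\})$ and $\cC(\{2\})$, respectively. As $\mu\to0$, the corresponding effects tend to $1$ and $0$, while $W_{\{1\}}=W_{\{2\}}\to1/3$. \qed

\section*{Proof of Theorem 2}

Let $T^a_\alpha$ and $T^a_{\alpha'}$ now denote independent random maps, each replacing its coordinates with probability $q$. Relative to the law of $\bZ$, the densities of $T^a_\alpha\bZ$ and $T^a_\alpha T^a_{\alpha'}\bZ$ are $L^a_\alpha$ and $L^a_{\alpha\alpha'}$. Suppose that $\cC(\alpha^*)$ holds and $\alpha^*\in\{\alpha,\alpha'\}$. Identity \eqref{eq:rect} holds for every realization of the maps, so
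\[
E[d^a_{\alpha\alpha'}\{m_a(\bZ)-1/2\}]=E\{Y(a)\}-1/2.
\]
Moreover, $E\{I(A=a)(Y-1/2)\mid\bZ\}$ differs from $m_a(\bZ)-1/2$ by at most $\Pr(A\neq a\mid\bZ)/2$. Therefore
\begin{equation}
\label{eq:bias}
|E(X_{\alpha\alpha'})-\beta|\leq\frac12\sum_{a=0}^1E\{(L^a_\alpha+L^a_{\alpha'}+L^a_{\alpha\alpha'})\Pr(A\neq a\mid\bZ)\}\leq\frac32\max_\alpha W_\alpha(q).
\end{equation}
The last step uses monotonicity: applying a second map can only decrease $\Pr(A\neq a\mid\bZ)$.

Next, $E(1+q_kH^a_k)^2\leq\exp(q_k^2/b)$ and $\sum_kq_k^2\leq4q^2\gamma$. Each of the three densities thus has second moment at most $\exp(4q^2\gamma/b)$, and
\begin{equation}
\label{eq:var}
E(X_{\alpha\alpha'}^2)\leq\tfrac14E\{(d^1_{\alpha\alpha'})^2+(d^0_{\alpha\alpha'})^2\}\leq\tfrac92\exp(4q^2\gamma/b).
\end{equation}
Each block has at least $n/(2B)$ observations. By Chebyshev's inequality, its mean is within $6\exp(2q^2\gamma/b)(B/n)^{1/2}$ of $E(X_{\alpha\alpha'})$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be within this distance with probability at most $e^{-B/8}$. A union bound controls $\widehat\beta_{\alpha^*\alpha}$ and $\widehat\beta_{\alpha\alpha^*}$ for all $\alpha$. The result follows from
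\[
\min_{\alpha'}\widehat\beta_{\alpha^*\alpha'}\leq\max_\alpha\min_{\alpha'}\widehat\beta_{\alpha\alpha'}\leq\max_\alpha\widehat\beta_{\alpha\alpha^*}.
\]
\qed

\section*{Proof of Theorem 3}

Let $V\sim N(v_0,\sigma^2)$ be independent of $\bZ$. Write $p(g)=\Pr(V\leq g)$, so that the propensity score is $p(G)$. Note that $|\bar Z_k|\leq b^{-1/2}$, $h\geq b$ and $\Lambda(x)\leq\min(K,\log_+x)$.

The lower bounds use Le Cam's argument in the following form. Suppose that one law has effect $\beta_0$, and a prior is supported on laws with effect at least $\beta_0+u$. If the two resulting distributions of the sample are within $1/4$ in total variation, then the minimax error is at least $3u/16$. This follows by considering the test $\widehat\beta\geq\beta_0+u/2$.

\subsection*{Upper bounds in (i) and (iii)}

After the random map $T^1_\alpha$ is applied, $G$ is a sum of independent terms of range at most $CK^{-1/2}$, with mean at least $cq\gamma K^{-1/2}$. By Hoeffding's lemma, $G-V$ is sub-Gaussian with a bounded variance proxy. The case of $T^0_\alpha$ is symmetric. Hence
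\[
W_\alpha(q)\leq C\exp(-cq^2\gamma^2/K).
\]
For (iii) we may assume $n\geq24K$, since otherwise $\Lambda(n/K)$ is bounded. In Theorem~\ref{thm:pair}, take $B=24K$ and $q^2\gamma=\min\{\gamma,(b/8)\log(n/K)\}$. The first term of the bound is at most $Ce^{-c\Lambda(n/K)}$, the second is at most $C(K/n)^{1/4}$, and the exceptional event has probability at most $2e^{-2K}$. The error never exceeds $2$, so its expectation is at most $Ce^{-c\Lambda(n/K)}$.

For (i), use $\widehat E_n(X_{\alpha\alpha})$ with $q^2\gamma=\min\{\gamma,(b/8)\log n\}$, and apply \eqref{eq:bias} and \eqref{eq:var}.

\subsection*{Lower bounds in (i) and (ii)}

Split $G=G_\alpha+G_{-\alpha}$ according to membership in $\alpha$. We have $|G_\alpha|\leq C\gamma K^{-1/2}$ and $\Pr(G_\alpha>t)\leq\exp(-ct^2K/\gamma)$. So there is $t\geq0$ with $t^2\leq C\{1+\Lambda(n)\}$ and $\Pr(G_\alpha>t)\leq1/(4n)$.

Let $A=I(V\leq G)$ and $Y(0)=0$. Compare $Y(1)=0$ with $Y(1)=I(V>G_{-\alpha}+t)$. Both laws lie in $\cC(\alpha)$. The two samples coincide unless $G_\alpha>t$ for some individual, an event of probability at most $1/4$. The effects differ by at least
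\[
\Pr(G_{-\alpha}\leq2)\Pr(V>t+2)\geq ce^{-Ct^2},
\]
because $\mathrm{var}(G_{-\alpha})\leq1$. Thus, for every value of $\tau$,
\begin{equation}
\label{eq:oracle}
\cE\geq\cE_\alpha\geq ce^{-C\Lambda(n)}.
\end{equation}

\subsection*{Upper bound in (ii)}

\begin{lemma}
\label{lem:hardy}
Let $0<\kappa_1<\kappa_2$. There is $c_1>0$, depending only on $\kappa_1$ and $\kappa_2$, with the following property. If $R>0$ and a polynomial $F$ satisfies
\[
|F(x+iy)|\leq e^{\kappa_1y^2/2}\quad(|x+iy|\leq R),\qquad|F(x)|\leq e^{-\kappa_2x^2/2}\quad(0\leq x\leq R),
\]
then $|F(0)|\leq e^{-c_1R^2}$.
\end{lemma}

\begin{proof}
Assume that $F$ is not zero, and put $\kappa=\kappa_2-\kappa_1$. The function
\[
v(z)=R^{-2}\log|F(Rz)|+\kappa_1\mathrm{Re}(z^2)/2
\]
is subharmonic. It satisfies $v(x+iy)\leq\kappa_1x^2/2$ on the closed unit disc and $v(x)\leq-\kappa x^2/2$ on $[0,1]$. On the quarter disc $\{z=re^{i\theta}:0<r<1,\ 0<\theta<\pi/2\}$, consider the bounded harmonic functions
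\begin{align*}
H(z)&=\frac\pi2\mathrm{Re}(z^2)-\mathrm{Im}(z^2\log z)=r^2\{(\pi/2-\theta)\cos2\theta+\log(1/r)\sin2\theta\},\\
\omega(z)&=\frac2\pi\arg\frac{1+z^2}{1-z^2}=\frac2\pi\arctan\frac{2r^2\sin2\theta}{1-r^4}.
\end{align*}
The function $H$ equals $\pi x^2/2$ on the real edge, vanishes on the imaginary edge, and is at most $\pi/2$ on the arc. The function $\omega$ is nonnegative and tends to $1$ on the open arc. So $v+\kappa H/\pi-\kappa_2\omega/2$ is subharmonic and bounded above, and its upper limit is at most zero at every boundary point except possibly $1$ and $i$. On a bounded domain, the maximum principle for subharmonic functions that are bounded above permits finitely many exceptional boundary points \citep[Theorem 3.6.9]{ransford1995}. This function is therefore nonpositive.

For $r\leq1/2$ we have $\omega\leq2r^2$, and so
\[
v(re^{i\theta})\leq r^2\{3\kappa_2/2-(\kappa/\pi)\log(1/r)\,|\sin2\theta|\}
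\]
for $0<\theta<\pi/2$. The same argument applied to $v(\bar z)$ gives this bound for $-\pi/2<\theta<0$. On the left half of the circle, $v\leq3\kappa_2r^2/2$. The sub-mean inequality now gives
\[
v(0)\leq r^2\{3\kappa_2/2-(\kappa/\pi^2)\log(1/r)\}.
\]
Taking $\log(1/r)=2\pi^2\kappa_2/\kappa$ proves the lemma with $c_1=\kappa_2r^2/2$.
\end{proof}

We first record three properties of the coefficients $w_k=\max(\xi_k,1/\lambda)/\tau^2$ in \eqref{eq:Lz}:
\begin{equation}
\label{eq:w}
\sum_k\xi_kw_k=1,\qquad\max_kw_k\leq CK^{-1/2},\qquad\sum_{k\notin\alpha}w_k^2\leq\tau^{-2}\quad\text{for every }\alpha.
\end{equation}
The first is \eqref{eq:tau}. The second follows from the first, since $\max_kw_k/\min_kw_k\leq b^{-2}$ and $\sum_k\xi_k\geq bK^{1/2}$. For the third, let $w_0=1/(\lambda\tau^2)$. Then $w_k\geq w_0$, with equality whenever $\pi_k<1$. Since $\sum_k\pi_k=K-\gamma$ and $\sum_k\pi_kw_k^2=\tau^{-2}$,
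\[
\tau^{-2}-\sum_{k\notin\alpha}w_k^2=\sum_k\{\pi_k-I(k\notin\alpha)\}(w_k^2-w_0^2)\geq0.
\]

Choose $\rho\in(0,1/6)$, depending only on $\zeta$, such that
\[
\kappa_1=\frac1{(1-\rho)(1+\zeta)^2}<\kappa_2=1-6\rho.
\]
Let $R^2=c_2\min(K,\log n)$, with $c_2$ small enough that $R(w_k+\xi_k)|\bar Z_k|\leq\rho$ for all $k$.

\medskip
\noindent{\it Growth.} For real $u$ with $|xu|\leq\rho$, we have $|1+(x+iy)u|\leq1+xu+y^2u^2/\{2(1-\rho)\}$. Let $F(z)=E\{L_zm_1(\bZ)\}$. Under $\cC(\alpha)$, the factors of $L_z$ with $k\in\alpha$ integrate to one. By \eqref{eq:w}, for $z=x+iy$ with $|z|\leq R$,
\begin{equation}
\label{eq:growth}
|F(z)|\leq\prod_{k\notin\alpha}E|1+zw_k\bar Z_k|\leq e^{\kappa_1y^2/2}.
\end{equation}

\noindent{\it Decay.} For $0\leq x\leq R$ we have $L_x>0$ and $1-p(G)\leq e^{-xG}E(e^{xV})$. For $|u|,|v|\leq\rho$,
\[
(1+u)e^{-v}\leq1+u-v-uv+v^2/2+2\rho v^2.
\]
Apply this with $u=xw_k\bar Z_k$ and $v=x\xi_k\bar Z_k$, take expectations and multiply over $k$. Using $\sum_k\xi_kw_k=1$ and $\sigma^2+h^2=1$, we obtain
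\begin{equation}
\label{eq:decay}
0\leq F(x)-E(L_xAY)\leq E[L_x\{1-p(G)\}]\leq\exp(v_0x-x^2/2+2\rho x^2)\leq Ce^{-\kappa_2x^2/2}.
\end{equation}

\noindent{\it The weights.} On the space of polynomials $P$ with real coefficients, define
\[
N_1(P)=\sup_{|x+iy|\leq R}|P(x+iy)|e^{-\kappa_1y^2/2},\qquad N_2(P)=\sup_{0\leq x\leq R}|P(x)|e^{\kappa_2x^2/2}.
\]
Lemma~\ref{lem:hardy} says that $|P(0)|\leq e^{-c_1R^2}\max\{N_1(P),N_2(P)\}$. Map $P$ to the pair $(P,Pe^{\kappa_2x^2/2})$ in the product of the polynomials, normed by $N_1$, and $C[0,R]$. Give the product the maximum norm, and extend the functional $P\mapsto P(0)$ to it by the Hahn--Banach theorem. The Riesz representation theorem then gives a finite signed measure $\nu$ on $[0,R]$ such that, for all $P$,
\begin{equation}
\label{eq:nu}
\Big|P(0)-\int P\,d\nu\Big|\leq e^{-c_1R^2}N_1(P),\qquad\int e^{-\kappa_2x^2/2}\,d|\nu|(x)\leq e^{-c_1R^2}.
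\end{equation}
This measure depends only on $\kappa_1$, $\kappa_2$ and $R$. Define
\begin{equation}
\label{eq:lin}
X=\{d^1A-d^0(1-A)\}Y,\qquad d^1=\int L_x\,d\nu(x),\qquad d^0=\int L_{-x}\,d\nu(x).
\end{equation}
By \eqref{eq:growth}--\eqref{eq:nu}, $|E(d^1AY)-E\{Y(1)\}|\leq Ce^{-c_1R^2}$. Changing the signs of $V$ and all $\bar Z_k$ gives the same bound for the unexposed. Also $E(L_x^2)=\prod_k(1+x^2w_k^2)\leq e^{Cx^2}$ and $|\nu|([0,R])\leq e^{R^2/2}$. Hence, after decreasing $c_2$ if necessary,
\begin{equation}
\label{eq:linbound}
|E(X)-\beta|\leq Ce^{-c\min(K,\log n)},\qquad\{E(X^2)\}^{1/2}\leq2e^{CR^2}\leq2n^{1/4}.
\end{equation}
It follows that $E|\widehat E_n(X)-\beta|\leq Ce^{-c\Lambda(n)}$ throughout the union model.

\subsection*{Lower bound in (iii)}

We hide the direct effects in a random subset of the instruments and match low-order moments, in the spirit of \citet{dks2017}. We then bound a chi-squared divergence as in \citet{ingster2003}. The following lemma, proved by Lindeberg's replacement method, transfers the moment matching from normal variables to the binary instruments. For matrices, $\|\cdot\|$ is the largest absolute entry.

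\begin{lemma}
\label{lem:flat}
Let $J\geq1$, and let $\Psi:\mathbb R^3\to\mathbb R$ and all its derivatives be bounded. Suppose that $E\{\partial^j\Psi(S_0)\}=0$ for every multi-index with $|j|\leq3(J-1)$, where $S_0\sim N(0,\Sigma_0)$. Let $S$ have covariance $\Sigma$ and be a sum of at most $K$ independent centred vectors $S_k$, with $E\|S_k\|^i\leq C_iK^{-i/2}$ for all $i\geq2$. Then
\[
|E\Psi(S)|\leq C\Delta^J,\qquad\Delta=\|\Sigma-\Sigma_0\|+K^{-1/2},
\]
where $C$ depends only on $J$, the $C_i$ and the bounds on the derivatives.
\end{lemma}

\begin{proof}
First let $S$ be normal. For $u\in[0,1]$, let $\varphi(u)$ be the mean of $\Psi$ under $N\{0,\Sigma_0+u(\Sigma-\Sigma_0)\}$. By Gaussian integration by parts, $\varphi^{(i)}(u)$ is the mean of
\[
\Big\{\frac12\sum_{l,l'}(\Sigma-\Sigma_0)_{ll'}\,\partial_l\partial_{l'}\Big\}^i\,\Psi
\]
under the same law. It vanishes at $u=0$ for $i<J$. Taylor's theorem gives $|\varphi(1)|\leq C\Delta^J$.

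For general $S$ we use induction on $J$. Replace the $S_k$ one at a time by normal vectors with the same covariances, which obey moment bounds of the same form. Let $S^{(k)}$ be the sum of the other terms at step $k$. Its covariance is within $C/K$ of $\Sigma$. Expand $\Psi$ about $S^{(k)}$ to order $J+1$. The terms of order at most two cancel, so step $k$ changes the mean by at most
\[
C\sum_{3\leq|j|\leq J+1}K^{-|j|/2}\,|E\,\partial^j\Psi(S^{(k)})|+CK^{-(J+2)/2}.
\]
For $J=1$ the sum is empty. Otherwise put $J'=J+2-|j|$, so that $1\leq J'<J$. Since $|j|\geq3$, we have $3(J'-1)+|j|\leq3(J-1)$. The induction hypothesis therefore applies to $\partial^j\Psi$ with order $J'$, and bounds the expectation by $C\Delta^{J'}$. Summing over $k$ and using $K^{-(|j|-2)/2}\leq\Delta^{|j|-2}$ completes the proof.
\end{proof}

Assume that $\tau\leq1$. Fix an order $J\geq1$ and a number $t\geq0$. All constants below are uniform in $t$. Until the last paragraph, assume that $K$ exceeds a large constant $K_0$.

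\medskip
\noindent{\it Step 1: a random invalid set.} By the Cauchy--Schwarz inequality, $K-\gamma\geq(\sum_k\xi_k)^2/\tau^2\geq b^2K$. Also $K-\gamma\leq\lambda\sum_k\xi_k\leq\lambda K^{1/2}/b$. Hence $\pi_k\geq b^4$ for all $k$. Let $\eta_k$ be independent Bernoulli$(\pi_k)$ variables, and put
\[
U_\eta=\sum_k(\eta_k/\pi_k)\,\xi_k\bar Z_k.
\]
Let $\eta'$ be an independent copy of $\eta$. Given $(\eta,\eta')$, the vector $S=(G,U_\eta,U_{\eta'})$ is a sum of $K$ independent centred vectors of norm at most $CK^{-1/2}$. Denote its covariance by $\Sigma(\eta,\eta')$. The mean $\Sigma_0$ of this random matrix is the covariance of
\[
S_0=(G_0,\ G_0+N,\ G_0+N').
\]
Here $G_0$, $N$ and $N'$ are independent centred normal variables with variances $h^2$, $s^2$ and $s^2$, and
\begin{equation}
\label{eq:s}
0<s^2=\tau^2-h^2=\sum_k\xi_k^2(1-\pi_k)/\pi_k\leq\min(\sigma^2,\ C\gamma/K).
\end{equation}
Each entry of $\Sigma(\eta,\eta')$ is a sum of $K$ independent terms bounded by $C/K$. So $\Delta=\|\Sigma(\eta,\eta')-\Sigma_0\|+K^{-1/2}$ is bounded, and Hoeffding's inequality gives a constant $c_3>0$ with
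\begin{equation}
\label{eq:Delta}
E\exp(c_3K\Delta^2)\leq2.
\end{equation}

Let $\mathcal G$ be the set of $\eta$ for which
\[
\gamma\leq\sum_k(1-\eta_k)\leq8\gamma,\qquad\mathrm{var}(U_\eta\mid\eta)\geq h^2/2.
\]
If a sum of independent Bernoulli variables has an integer mean, that mean is also a median \citep{jogdeo1968}. The first inequality thus holds with probability at least $1/2$. The second fails with probability at most $1/8$ by Markov's inequality, and so does the third by Hoeffding's inequality. Therefore $\Pr(\mathcal G)\geq1/4$. Our prior is the law of $\eta$ given $\mathcal G$.

For $\eta\in\mathcal G$ we have $\sum_k(\eta_k-\pi_k)^2\leq\sum_k\{(1-\eta_k)+(1-\pi_k)\}\leq9\gamma$. Hoeffding's inequality and the Berry--Esseen theorem then give, for each such $\eta$,
\begin{equation}
\label{eq:U}
\Pr(G-U_\eta\geq t)\leq\exp(-ct^2K/\gamma),\qquad\Pr(U_\eta\leq v_0-1)\geq c.
\end{equation}

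\noindent{\it Step 2: a function with vanishing moments.} Let $f$ be a translate of a fixed smooth nonincreasing function, equal to $1$ on $(-\infty,v_0-1]$ and to $0$ on $[v_0,\infty)$. Put $\bar f(g)=Ef(g+N)$. All derivatives of $\bar f$ are bounded, and for each $j\geq0$,
\begin{equation}
\label{eq:fbar}
|\bar f^{(j)}(g)|\leq C_j\Pr(g+N\leq v_0)\leq C_j\exp\{-(g-v_0)^2/(2s^2)\}\qquad(g\geq v_0).
\end{equation}
Choose real functions $\chi_0,\ldots,\chi_{3J}$ with $E\chi_j^{(l)}(N)=I(j=l)$ for $0\leq j,l\leq3J$. To construct them, note that the $l$th derivative of $\sum_{u=0}^{3J}a_ue^{s^2u^2/2}e^{iux}$, evaluated at $N$, has mean $\sum_ua_u(iu)^l$. Solve this Vandermonde system for the $a_u$ and take the real part. As $s\leq1$, each derivative of $\chi_j$ is bounded uniformly in $s$. Define
\[
r(g,u)=f(u)-\sum_{j=0}^{3J}\bar f^{(j)}(g)\,\chi_j(u-g).
\]
By construction, $E\{(\partial_u^lr)(g,g+N)\}=0$ for all $g$ and all $l\leq3J$. For any derivative $\tilde r$ of $r$,
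\[
E\{(\partial_g\tilde r)(g,g+N)\}=\frac d{dg}E\{\tilde r(g,g+N)\}-E\{(\partial_u\tilde r)(g,g+N)\}.
\]
Induction on the number of derivatives in $g$ therefore gives
\begin{equation}
\label{eq:vanish}
E\{(\partial^jr)(g,g+N)\}=0\qquad\text{for all }g\text{ and all }|j|\leq3J.
\end{equation}

\noindent{\it Step 3: the causal laws.} Let
\[
Q(g)=\int_{-\infty}^g\{1-f(v-t-1)\}\,p'(v)\,dv,\qquad\psi(v,u)=\frac{\partial_v\{Q(v)r(v,u)\}}{p'(v)}.
\]
Then $Q(g)=0$ for $g\leq v_0+t$, $0\leq Q'\leq p'$, and $Q(\infty)\geq\Pr(V\geq v_0+t+1)\geq ce^{-Ct^2}$. Because $s\leq\sigma$, \eqref{eq:fbar} gives $|\partial_vr(v,u)|\leq Cp'(v)$ for $v\geq v_0$. Hence $|\psi|\leq C$. This is the step that requires the exact threshold $\tau\leq1$.

Let $\delta>0$ be a constant with $\delta|\psi|\leq1/2$, and let $V^*$ be uniform on $[0,1]$ and independent of $(\bZ,V)$. Define the law $P_\eta$ by
\[
A=I(V\leq G),\qquad Y(0)=0,\qquad Y(1)=I\{V^*\leq1/2+\delta\psi(V,U_\eta)\}.
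\]
Let $P_0$ be the law with $\delta=0$, whose effect is $1/2$. The instruments with $\eta_k=0$ do not enter $Y(1)$, so $P_\eta$ is in the union model for $\eta\in\mathcal G$. Since $r(v,u)\to f(u)$ as $v\to\infty$, \eqref{eq:U} shows that its effect satisfies
\begin{equation}
\label{eq:sep}
\beta(P_\eta)-1/2=\delta\,Q(\infty)\,Ef(U_\eta)\geq c\delta e^{-Ct^2}.
\end{equation}

\noindent{\it Step 4: the likelihood ratios.} We have $P_\eta(A=1,Y=1\mid\bZ)=p(G)/2+\delta Q(G)r(G,U_\eta)$. The likelihood ratio of one observation relative to $P_0$ is thus
\[
\ell_\eta=1+2\delta A(2Y-1)\,Q(G)\,r(G,U_\eta)/p(G).
\]
Consequently, for fixed $\eta$ and $\eta'$,
\[
\Gamma(\eta,\eta'):=E_0\{(\ell_\eta-1)(\ell_{\eta'}-1)\}=4\delta^2E\Psi(S),\qquad\Psi(g,u,u')=\frac{Q(g)^2}{p(g)}\,r(g,u)\,r(g,u').
\]
All derivatives of $\Psi$ are bounded uniformly in $t$, because $p\geq1/2$ on the support of $Q$. A derivative of order at most $3J$ is a sum of terms, each a function of $g$ times a derivative of $r(g,u)$ times a derivative of $r(g,u')$. Conditioning on $G_0$ and using \eqref{eq:vanish} shows that each term has mean zero at $S_0$. Lemma~\ref{lem:flat} gives
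\begin{equation}
\label{eq:corr1}
|\Gamma(\eta,\eta')|\leq C\delta^2\Delta^J.
\end{equation}
Also, \eqref{eq:fbar} gives $|\Psi(g,u,u')|\leq CI(g\geq v_0+t)[I(u\leq v_0)+\exp\{-t^2/(2s^2)\}]$. By \eqref{eq:s} and \eqref{eq:U}, for $\eta\in\mathcal G$,
\begin{equation}
\label{eq:corr2}
|\Gamma(\eta,\eta')|\leq C\delta^2\exp(-2c_4t^2K/\gamma)
\end{equation}
for a constant $c_4>0$.

\medskip
\noindent{\it Step 5: conclusion.} Take $J=4$ and $t^2=c_4^{-1}(\gamma/K)\log_+(n/K)$. The geometric mean of \eqref{eq:corr1} and \eqref{eq:corr2} gives $n|\Gamma(\eta,\eta')|\leq C\delta^2K\Delta^2$ on $\mathcal G\times\mathcal G$. The chi-squared divergence of the prior mixture of the $P_\eta^n$ from $P_0^n$ is
\[
E[\{1+\Gamma(\eta,\eta')\}^n\mid\eta,\eta'\in\mathcal G]-1\leq16\,E\{\exp(C\delta^2K\Delta^2)-1\}\leq16C\delta^2/c_3.
\]
The last step uses convexity and \eqref{eq:Delta}, and holds when $C\delta^2\leq c_3$. For a small enough constant $\delta$, the divergence is at most $1/4$, and hence so is the total variation distance. By \eqref{eq:sep} and Le Cam's argument,
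\[
\cE\geq c\exp\{-C(\gamma/K)\log_+(n/K)\}.
\]

Finally, \eqref{eq:oracle} gives $\cE\geq c\exp(-C\gamma^2/K)$ for every $K$. This covers $K\leq K_0$. For larger $K$, the two bounds together give $\cE\geq ce^{-C\Lambda(n/K)}$. All laws used in the lower bounds have a binary outcome, randomized instruments and $A=I(V\leq G)$. \qed

\section*{Proof of Corollary 1}

Here $\tau^2=h^2K/\lceil\varepsilon K\rceil$ and $\gamma/K\to1-\varepsilon>0$. If $\varepsilon<h^2$, then $\tau$ tends to a limit greater than one and $\Lambda(n)\to\infty$. If $\varepsilon\geq h^2$, then $\tau\leq1$, and $\Lambda(n/K)\to\infty$ if and only if $n/K\to\infty$. Since $\beta$ is bounded, uniform consistency is equivalent to $\cE\to0$. \qed

\section*{Proof of Theorem 4}

For (i), construct $X$ as in \eqref{eq:lin} with $n$ replaced by $K$. By \eqref{eq:linbound}, its bias is at most $CK^{-c}$ and $E(X^2)\leq4K^{1/2}$. Truncating $X$ at $\pm K^{3/4}$ changes its mean by at most $4K^{-1/4}$. Request the mean of the truncated variable divided by $K^{3/4}$, and multiply the answer by $K^{3/4}$. The tolerance adds an error of at most $K^{-1/4}$.

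For (ii), we use the average correlation argument of \citet{feldman2017}. Take the laws $P_\eta$ above with $t=0$ and $J=8m+4$. By \eqref{eq:sep}, their effects exceed $1/2$ by at least a constant $c_5>0$. Fix $\phi$ with $|\phi|\leq1$, and let $\mathcal B$ be the set of $\eta\in\mathcal G$ with $E_0\{(\ell_\eta-1)\phi\}>K^{-m}$. Suppose that $\Pr(\mathcal B)>0$. Average over $\eta\in\mathcal B$, and apply the Cauchy--Schwarz inequality, \eqref{eq:corr1} and \eqref{eq:Delta}, splitting according to whether $\Delta\leq K^{-1/4}$. This gives
\[
K^{-2m}\leq E\{\Gamma(\eta,\eta')\mid\eta,\eta'\in\mathcal B\}\leq CK^{-J/4}+C\exp(-c_3K^{1/2})/\Pr(\mathcal B)^2.
\]
As $J/4=2m+1$, it follows that $\Pr(\mathcal B)\leq\exp(-c_3K^{1/2}/4)$ for large $K$. The same holds for $-\phi$. Hence $E_0(\phi)$ is a permitted answer under $P_\eta$, except on a set of prior probability at most $8\exp(-c_3K^{1/2}/4)$.

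Answer each request with $E_0(\phi)$ whenever that is permitted. Fix the internal randomization of the procedure, and let $\widehat\beta_0$ be its output under $P_0$. Suppose that it makes at most $\exp(c_3K^{1/2}/8)$ requests. For large $K$, a union bound shows that its output under $P_\eta$ is also $\widehat\beta_0$ with prior probability at least $1/2$. Either $|\widehat\beta_0-1/2|\geq c_5/2$, or $\widehat\beta_0$ is at least $c_5/2$ from every $\beta(P_\eta)$. So the error under $P_0$ plus the prior mean error is at least $c_5/4$. Averaging over the randomization shows that the worst-case error is at least $c_5/8$. \qed

\section*{Proof of Proposition 1}

Take two laws with the same observed distribution, in which $Z_k$ and $Z_l$ are valid, respectively. Let $D=m_1-m_1'$. As in the proof of Theorem~\ref{thm:bounds}, $|D|\leq1-p$ almost everywhere. For almost every $\bz$ and every positive integer $t$,
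\[
D(\bz)=D(\bz+te_k)+D(\bz+te_l)-D(\bz+te_k+te_l).
\]
By the assumptions on $p$, all three terms tend to zero as $t\to\infty$. Hence $D=0$ almost everywhere. Shifting in the opposite direction identifies $m_0$. \qed

\end{document}
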